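\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Step Contraction Proof for Reverse Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse Experience Replay (RER) updates a $Q$-function along $L$ consecutive transitions, from the last to the first. Its analysis depends on the second moment of a product of $L$ dependent random matrices. Jiang, Li and Xue bound this moment for every learning rate $\eta\in(0,1)$ by expanding the product and counting its terms. We prove their bound in a few lines by discarding all factors but one. A short further argument, which keeps every factor, gives the optimal bound. We also show that the convergence rate they deduce is false as stated, and we prove a corrected rate for independent sub-trajectories.
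\end{abstract}

\section{Introduction}

Experience replay lets a reinforcement learning agent store transitions and choose the order in which it learns from them \citep{lin}. Reverse Experience Replay (RER) takes a run of consecutive transitions and processes it backwards \citep{rotinov,jain}. \citet{agarwal} proved finite-sample guarantees for $Q$-learning with RER on linear MDPs when the product of the learning rate $\eta$ and the sequence length $L$ is small.

The main theorem of \citet[Theorem 1]{jiang} bounds the matrix that governs the bias of RER, with no restriction on $\eta L$. Their argument expands a product of $2L$ matrices and relaxes each term, a technique they trace to \citet{jain}. It then counts the terms in five cases and evaluates alternating binomial sums. We know of no other proof in the literature.

In this paper, we prove the same statement, with the same constant and the same range of parameters, without any expansion (Theorem~\ref{thm:main}). The idea is that the first update already achieves the claimed bound, and later updates cannot undo it. Two further results are not needed for this proof. Theorem~\ref{thm:sharp} finds the best possible constant. Section~\ref{sec:sample} gives a counterexample to the convergence rate in \citet[Theorem 2]{jiang} and proves a replacement.

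\section{Preliminaries}

\paragraph{Markov Decision Process}
An MDP has states $\mathcal S$, actions $\mathcal A$, a transition kernel $P$, a reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and a discount factor $\gamma\in(0,1)$. A fixed behavior policy induces a Markov chain on state-action pairs, with stationary distribution $\mu$. The Bellman operator
\[
\mathcal T(Q)(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\sup_{a'}Q(s',a')
\]
is a $\gamma$-contraction in the supremum norm. Its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le1/(1-\gamma)$.

\paragraph{Reverse Experience Replay}
Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, put $Q^w(s,a)=\ip{w}{\phi(s,a)}$ and $\|w\|_\phi=\|Q^w\|_\infty$. The plain norm $\|\cdot\|$ is Euclidean. Take a sub-trajectory $(s_l,a_l,r_l,s_{l+1})_{l=1}^L$ and write $\phi_l=\phi(s_l,a_l)$. With a target parameter $\theta$ held fixed, RER performs
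\begin{equation}\label{eq:update}
w\leftarrow w+\eta\Big(r_l+\gamma\sup_{a'}Q^\theta(s_{l+1},a')-\ip{w}{\phi_l}\Big)\phi_l,
\qquad l=L,L-1,\dots,1.
\end{equation}

\paragraph{Relaxed Projections}
The linear part of \eqref{eq:update} is $\I-\eta\phi_l\phi_l^\top$, which also drives the Kaczmarz method and the LMS filter. We borrow three standard ideas from those subjects and derive each where it is used. The energy inequality \eqref{eq:step} is classical; see \citet{sayed}, and \citet[Theorem 2.4]{jorgensen} for a telescoped form. Averaging it over one random direction is how \citet{strohmer} analyze randomized Kaczmarz. The triangular identity \eqref{eq:triangular} underlies bounds for cyclic Kaczmarz \citep{oswald,yu}. What we add is the reduction of Theorem~\ref{thm:main} to one step, and the comparison with a geometric sequence in Theorem~\ref{thm:sharp}.

\subsection{Problem Setup for Reverse Experience Replay}

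For symmetric matrices, $A\preceq B$ means that $x^\top Ax\le x^\top Bx$ for all $x$. Section~\ref{sec:method} uses only the following part of the setting of \citet{jiang}.

\begin{assumption}\label{as:feature}
The features satisfy $\|\phi(s,a)\|\le1$ and $\Sigma:=\E_{(s,a)\sim\mu}[\phi(s,a)\phi(s,a)^\top]\succeq\I/\kappa$ for some $\kappa>0$. Each pair $(s_l,a_l)$ has distribution $\mu$.
\end{assumption}

The pairs may depend on one another in any way. Taking traces shows that $\kappa\ge d\ge1$.

\begin{definition}
Let $\Gamma_0=\I$ and $\Gamma_l=(\I-\eta\phi_{L+1-l}\phi_{L+1-l}^\top)\Gamma_{l-1}$ for $1\le l\le L$. Thus
\[
\Gamma_L=(\I-\eta\phi_1\phi_1^\top)\cdots(\I-\eta\phi_L\phi_L^\top).
\]
\end{definition}

\section{Methodology}\label{sec:method}

\subsection{Motivation and Main Theorem}

One pass of RER multiplies the initial error by $\Gamma_L$. For $\eta L\le1/3$, \citet{agarwal} obtained
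\begin{equation}\label{eq:old}
\E[\Gamma_L^\top\Gamma_L]\preceq\I-\eta L\,\Sigma\preceq\Big(1-\frac{\eta L}{\kappa}\Big)\I .
\end{equation}
Multiplied out, $\Gamma_L^\top\Gamma_L$ has $4^L$ terms. Its quadratic form, however, is simply $\|\Gamma_Lx\|^2$, and a length can be followed one update at a time.

\begin{theorem}[Theorem 1 of \citealp{jiang}]\label{thm:main}
Under Assumption~\ref{as:feature}, for every $\eta\in(0,1)$ and every integer $L\ge1$,
\[
\E[\Gamma_L^\top\Gamma_L]\preceq\Big(1-\frac{c}{\kappa}\Big)\I,
\qquad c:=\big(\eta(4-2L)-(1-\eta)^{L-1}-\eta^2+1\big)L .
\]
\end{theorem}

\begin{proof}
For any $x\in\mathbb R^d$ and $\|\phi\|\le1$,
\begin{equation}\label{eq:step}
\|(\I-\eta\phi\phi^\top)x\|^2
=\|x\|^2-\eta(2-\eta\|\phi\|^2)\ip{\phi}{x}^2
\le\|x\|^2-(2\eta-\eta^2)\ip{\phi}{x}^2 .
\end{equation}
So no factor of $\Gamma_L$ lengthens a vector. Keeping only the factor that acts first gives
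\[
\E\|\Gamma_Lx\|^2\le\E\|(\I-\eta\phi_L\phi_L^\top)x\|^2\le\Big(1-\frac{2\eta-\eta^2}{\kappa}\Big)\|x\|^2 .
\]
Finally, Bernoulli's inequality $(1-\eta)^{L-1}\ge1-(L-1)\eta$ yields
\begin{equation}\label{eq:scalar}
c\le L(3-L)\eta-L\eta^2\le2\eta-\eta^2,
\end{equation}
since $L(3-L)\le2$ for every integer $L$.
\end{proof}

\paragraph{Numerical Comparison of the Bounds}
Inequality \eqref{eq:scalar} explains why one step suffices. For $L\ge3$ the coefficient $c$ is negative, so the stated factor $1-c/\kappa$ exceeds one. The proof above gives a factor below one for every $L$. Also, $c<\eta L$ for all $L\ge2$, contrary to the comparison reported in \citet[Figure 1]{jiang}. Table~\ref{tab:compare} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{llrrrr}
\toprule
Bound & Coefficient of $1/\kappa$ & $L=1$ & $L=2$ & $L=3$ & $L=10$\\
\midrule
Equation \eqref{eq:old} & $\eta L$, if $\eta L\le 1/3$ & $0.10$ & $0.20$ & $0.30$ & n/a\\
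Theorem~\ref{thm:main} & $c$ & $0.19$ & $0.18$ & $-0.06$ & $-9.97$\\
One step & $2\eta-\eta^2$ & $0.19$ & $0.19$ & $0.19$ & $0.19$\\
Theorem~\ref{thm:sharp} & $1-(1-\eta)^{2L}$ & $0.19$ & $0.34$ & $0.47$ & $0.88$\\
\bottomrule
\end{tabular}
\caption{Coefficients at $\eta=0.1$, to two decimals. Larger values give stronger bounds.}
\label{tab:compare}
\end{table}

\begin{remark}
The proof avoids two faulty steps of the counting argument. Lemma 1 of \citet{jiang} bounds the absolute value of a term, but the bound is then multiplied by $(-\eta)^k$, which is negative for odd $k$. The identity in their Lemma 3 fails at $L=2$, $l=1$, where its two sides are $3\eta^2$ and $\eta^2$.
\end{remark}

\subsection{Reaching the Optimal Constant through Telescoping}

The purpose of Theorem~\ref{thm:main} was to show that larger learning rates and longer sequences improve the contraction. Applying \eqref{eq:step} to every factor shows that the worst-case contraction does improve, and by exactly how much.

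\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{as:feature}, for every $\eta\in(0,1)$ and every integer $L\ge1$,
\[
\E[\Gamma_L^\top\Gamma_L]\preceq\I-\rho\,\Sigma\preceq\Big(1-\frac{\rho}{\kappa}\Big)\I,
\qquad\rho:=1-(1-\eta)^{2L}.
\]
\end{theorem}

\begin{proof}
Fix $x$. Put $q=1-\eta$, $\psi_l=\phi_{L+1-l}$, $y_l=\ip{\psi_l}{\Gamma_{l-1}x}$ and $\beta_l=(\E y_l^2)^{1/2}$. Summing \eqref{eq:step} over the $L$ updates gives
\begin{equation}\label{eq:energy}
\E\|\Gamma_Lx\|^2\le\|x\|^2-(1-q^2)\sum_{l=1}^L\beta_l^2 .
\end{equation}
Since $\Gamma_{l-1}x=x-\eta\sum_{j<l}y_j\psi_j$, we have
\begin{equation}\label{eq:triangular}
\ip{\psi_l}{x}=y_l+\eta\sum_{j<l}\ip{\psi_l}{\psi_j}\,y_j .
\end{equation}
For every $l$, the left side has root mean square $\alpha:=(x^\top\Sigma x)^{1/2}$. Because $|\ip{\psi_l}{\psi_j}|\le1$, Minkowski's inequality gives
\[
\alpha\le\beta_l+\eta\sum_{j<l}\beta_j .
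\]
The sequence $\alpha q^{l-1}$ satisfies these constraints with equality. Let $t_l=\beta_l-\alpha q^{l-1}$ and $S_l=t_1+\dots+t_l$, with $S_0=0$. Subtracting gives $t_l+\eta S_{l-1}\ge0$, that is, $S_l\ge qS_{l-1}$. Hence every $S_l$ is nonnegative, and summation by parts yields
\[
\sum_{l=1}^Lq^{l-1}t_l=q^LS_L+\eta\sum_{l=1}^Lq^{l-1}S_l\ge0 .
\]
Therefore
\[
\sum_{l=1}^L\beta_l^2=\sum_{l=1}^L(\alpha q^{l-1}+t_l)^2\ge\alpha^2\sum_{l=1}^Lq^{2l-2}=\frac{\rho\,\alpha^2}{1-q^2}.
\]
Substituting into \eqref{eq:energy} completes the proof.
\end{proof}

Since $\rho\ge1-e^{-2\eta L}\ge\min\{\eta L,1/2\}$, Theorem~\ref{thm:sharp} also contains \eqref{eq:old}.

\begin{remark}[Optimality]
The coefficient $\rho$ cannot be increased for any $\eta$, $L$ or $d$. Take $d$ states, one action and the standard basis vectors $e_s$ as features. At each step, redraw the state uniformly with probability $p>0$, and otherwise keep it. Then $\Sigma=\I/d$ and we may take $\kappa=d$. If the sub-trajectory stays at $s$, then $\Gamma_L^\top\Gamma_L=\I-\rho\,e_se_s^\top$. So $\E[\Gamma_L^\top\Gamma_L]\to(1-\rho/\kappa)\I$ as $p\to0$.
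\end{remark}

\section{Sample Complexity of $Q$-Learning with Reverse Experience Replay}\label{sec:sample}

The learning algorithm runs for $T=KN$ episodes, grouped into $K$ epochs. We start from $\theta_0=0$, as do \citet{agarwal}. Epoch $k$ sets $w=\theta_k$, applies \eqref{eq:update} with target $\theta_k$ to $N$ sub-trajectories in turn, and calls the result $\theta_{k+1}$.

For linear MDPs, \citet[Theorem 2, made explicit in Lemma 6]{jiang} state that, with probability at least $1-\delta$, the error $\|Q^{\theta_K}-Q^*\|_\infty$ is
\begin{equation}\label{eq:claimed}
\mathcal O\left(\frac{\gamma^K}{1-\gamma}
+\sqrt{\frac{K\kappa}{\delta(1-\gamma)^4}}\exp\Big(-\frac{(\eta(4-2L)-\eta^2+1)NL}{\kappa}\Big)
+\sqrt{\frac{\eta\log(K/\delta)}{(1-\gamma)^4}}\right).
\end{equation}
The exponent comes from deleting the term $-(1-\eta)^{L-1}$ in $c$. This deletion strengthens the bound, and the result predicts fast learning even as $\eta\to0$.

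\begin{proposition}
The bound \eqref{eq:claimed} is false for every fixed $L\ge1$ and $\delta\in(0,1)$.
\end{proposition}

\begin{proof}
Take one state and one action, with $\phi=r=\kappa=1$ and $\gamma=1/2$. This is a linear MDP with $Q^*=2$. The update $w\leftarrow(1-\eta)w+\eta(1+\theta/2)$ keeps $w$ and $\theta$ in $[0,2]$ and raises $w$ by at most $2\eta$. Let $K=N=n$ and $\eta=n^{-3}$. After all $n^2L$ updates the error is at least $2-2L/n$. Yet each term of \eqref{eq:claimed} tends to zero as $n\to\infty$.
\end{proof}

For large $n$ this example also meets the side conditions of their Lemma 6, which here ask that $N\gtrsim\log n$ and $\eta\lesssim1/\log n$.

A valid rate follows from Theorem~\ref{thm:sharp}. We prove it for exactly independent sub-trajectories from a fixed behavior policy. We do not treat approximate independence or a changing policy.

\begin{assumption}\label{as:data}
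The MDP has zero inherent Bellman error: for every $\theta$ there is $\bar\theta$ with $Q^{\bar\theta}=\mathcal T(Q^\theta)$. The $T$ sub-trajectories are independent stationary runs of the behavior chain.
\end{assumption}

\begin{lemma}[Bias and variance in one epoch]\label{lem:epoch}
Let Assumptions~\ref{as:feature} and~\ref{as:data} hold, let $\eta,\delta\in(0,1)$ and $L\ge1$, and put
\[
m=\min\{5^d,|\mathcal S||\mathcal A|\},\qquad
b=\sqrt{\frac{2K\kappa}{\delta}}\exp\Big(-\frac{\rho N}{2\kappa}\Big),\qquad
u=\sqrt{8\eta\log\frac{4Km}{\delta}} .
\]
For each $0\le k<K$, with probability at least $1-\delta/K$,
\[
\|\theta_{k+1}-\bar\theta_k\|_\phi\le b\,\|\theta_k-\bar\theta_k\|_\phi+u\,\|\theta_k\|_\phi .
\]
\end{lemma}

The proof is in Appendix~\ref{apx:epoch}. The decomposition into bias and variance, and the martingale created by the reverse order, are due to \citet{jain} and \citet{agarwal}. The new input is Theorem~\ref{thm:sharp}.

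\begin{theorem}\label{thm:cvg}
In the setting of Lemma~\ref{lem:epoch}, suppose that $b+u\le(1-\gamma)/2$. Then, with probability at least $1-\delta$,
\[
\|Q^{\theta_K}-Q^*\|_\infty\le\frac{\gamma^K}{1-\gamma}+\frac{2(b+u)}{(1-\gamma)^2}.
\]
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:epoch} holds in all $K$ epochs. Let $H=1/(1-\gamma)$ and $D_k=\|Q^{\theta_k}-Q^*\|_\infty$, so that $D_0\le H$. The Bellman contraction gives $\|Q^{\bar\theta_k}-Q^*\|_\infty\le\gamma D_k$. If $D_k\le H$, then $\|\theta_k-\bar\theta_k\|_\phi$ and $\|\theta_k\|_\phi$ are both at most $2H$, and so
\[
D_{k+1}\le\gamma D_k+2H(b+u)\le H .
\]
By induction this recursion holds for all $k<K$. Unrolling it gives $D_K\le\gamma^KH+2H^2(b+u)$.
\end{proof}

The hypothesis still requires $\eta$ to be small enough to control the noise, but it places no upper limit on $\eta L$.

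\section{Conclusion}

The matrix bound of \citet{jiang} follows from the effect of a single update and Bernoulli's inequality. Summing the same one-step estimate over a whole sub-trajectory gives the optimal factor $1-(1-(1-\eta)^{2L})/\kappa$, whatever the dependence among its transitions. For independent sub-trajectories, this factor yields a corrected convergence rate for sequences of any length.

\begin{thebibliography}{11}

\bibitem[Agarwal et~al.(2022)]{agarwal}
Naman Agarwal, Syomantak Chaudhuri, Prateek Jain, Dheeraj Nagaraj, and Praneeth Netrapalli.
Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs.
In \emph{ICLR}, 2022. arXiv:2110.08440.

\bibitem[Jain et~al.(2021)]{jain}
Prateek Jain, Suhas S. Kowshik, Dheeraj Nagaraj, and Praneeth Netrapalli.
Streaming linear system identification with reverse experience replay.
In \emph{NeurIPS}, 2021. arXiv:2103.05896.

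\bibitem[Jiang et~al.(2024)]{jiang}
Nan Jiang, Jinzhao Li, and Yexiang Xue.
A tighter convergence proof of reverse experience replay.
In \emph{Reinforcement Learning Conference}, 2024. arXiv:2408.16999.

\bibitem[Jorgensen et~al.(2026)]{jorgensen}
Palle E. T. Jorgensen, Myung-Sin Song, and James F. Tian.
Use of operator defect identities in multi-channel signal plus residual-analysis via iterated products and telescoping energy-residuals: Applications to kernels in machine learning.
arXiv:2601.18080, 2026.

\bibitem[Lin(1992)]{lin}
Long-Ji Lin.
Self-improving reactive agents based on reinforcement learning, planning and teaching.
\emph{Machine Learning}, 8:293--321, 1992.

\bibitem[Oswald \& Zhou(2015)]{oswald}
Peter Oswald and Weiqi Zhou.
Convergence analysis for Kaczmarz-type methods in a Hilbert space framework.
\emph{Linear Algebra and its Applications}, 478:131--161, 2015.

\bibitem[Rotinov(2019)]{rotinov}
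Egor Rotinov.
Reverse experience replay. arXiv:1910.08780, 2019.

\bibitem[Sayed et~al.(2003)]{sayed}
Ali H. Sayed, Tareq Y. Al-Naffouri, and Vitor H. Nascimento.
Energy conservation in adaptive filtering.
In \emph{Nonlinear Signal and Image Processing: Theory, Methods, and Applications}, pp.~1--35. CRC Press, 2003.

\bibitem[Strohmer \& Vershynin(2009)]{strohmer}
Thomas Strohmer and Roman Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\bibitem[Vershynin(2018)]{vershynin}
Roman Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yu \& Diakonikolas(2026)]{yu}
Runbo Yu and Jelena Diakonikolas.
Tight convergence bounds for the classical Kaczmarz method.
arXiv:2609.32034, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:epoch}}\label{apx:epoch}

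Condition on the earlier epochs, so that $\theta=\theta_k$ and $\bar\theta=\bar\theta_k$ are fixed.

\subsection{Decomposition of the Error}

List the $n=NL$ transitions of the epoch in the order opposite to that in which they are processed. The last sub-trajectory then comes first, and each sub-trajectory runs forward in time. Write the $i$-th transition as $(s_i,a_i,r_i,s_i')$, let $f_i=\phi(s_i,a_i)$ and $V(s)=\sup_aQ^\theta(s,a)$, and define
\[
G_i=(\I-\eta f_1f_1^\top)\cdots(\I-\eta f_if_i^\top),\qquad
\varepsilon_i=\gamma\big(V(s_i')-\E_{s'\sim P(\cdot|s_i,a_i)}V(s')\big),
\]
with $G_0=\I$. Since $r_i+\gamma V(s_i')=\ip{\bar\theta}{f_i}+\varepsilon_i$, transition $i$ maps $w-\bar\theta$ to $(\I-\eta f_if_i^\top)(w-\bar\theta)+\eta\varepsilon_if_i$. Applying this for $i=n,\dots,1$ gives
\begin{equation}\label{eq:decomp}
\theta_{k+1}-\bar\theta=G_n(\theta-\bar\theta)+Z,\qquad Z:=\eta\sum_{i=1}^n\varepsilon_iG_{i-1}f_i .
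\end{equation}

\subsection{Bound on the Bias Term}

Assumption~\ref{as:feature} gives $\|x\|_\phi^2\le\|x\|^2\le\kappa\,x^\top\Sigma x\le\kappa\|x\|_\phi^2$ for every $x$. The matrix $G_n$ is a product of $N$ independent copies of $\Gamma_L$. Apply Theorem~\ref{thm:sharp} to each copy, conditionally on those to its right. This gives
\[
\E\|G_nx\|_\phi^2\le(1-\rho/\kappa)^N\|x\|^2\le\kappa e^{-\rho N/\kappa}\|x\|_\phi^2 .
\]
By Markov's inequality, $\|G_n(\theta-\bar\theta)\|_\phi\le b\|\theta-\bar\theta\|_\phi$ except with probability at most $\delta/(2K)$.

\subsection{Bound on the Variance Term}

Let $M=\|\theta\|_\phi$. If $M=0$ then $Z=0$, so assume $M>0$. Fix $v$ with $\|v\|\le1$ and put $h_i=\ip{f_i}{G_{i-1}^\top v}$, so that $\ip{v}{Z}=\eta\sum_ih_i\varepsilon_i$. Since $G_i^\top v=(\I-\eta f_if_i^\top)G_{i-1}^\top v$, summing \eqref{eq:step} shows that, on every sample path,
\begin{equation}\label{eq:qv}
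\eta\sum_{i=1}^nh_i^2\le(2\eta-\eta^2)\sum_{i=1}^nh_i^2\le1 .
\end{equation}

Condition on the first $i-1$ listed transitions and on $(s_i,a_i)$. This determines $h_i$. By the Markov property and the independence of the sub-trajectories, $s_i'$ has conditional law $P(\cdot|s_i,a_i)$. Hence $\varepsilon_i$ has conditional mean zero and lies in an interval of length at most $2M$. Hoeffding's lemma bounds the conditional mean of $e^{t\varepsilon_i}$ by $e^{t^2M^2/2}$ for every real $t$. Iterating over $i$, we get for every real $\lambda$
\[
\E\exp\Big(\lambda\ip{v}{Z}-\tfrac12\lambda^2\eta^2M^2\sum_{i=1}^nh_i^2\Big)\le1 .
\]
With \eqref{eq:qv}, this gives $\E e^{\lambda\ip{v}{Z}}\le e^{\lambda^2\eta M^2/2}$. Chernoff's bound then yields
\[
\Pr\big(|\ip{v}{Z}|>uM/2\big)\le2e^{-u^2/(8\eta)}=\frac{\delta}{2Km}.
\]

There is a set $\mathcal V$ of at most $m$ vectors in the unit ball with $\|x\|_\phi\le2\max_{v\in\mathcal V}|\ip{v}{x}|$ for all $x$. If $m=|\mathcal S||\mathcal A|$, take the features themselves. Otherwise take a $1/2$-net of the unit sphere with at most $5^d$ points \citep[Corollary 4.2.13]{vershynin}, for which $\|x\|\le2\max_{v\in\mathcal V}|\ip{v}{x}|$. A union bound over $\mathcal V$ shows that $\|Z\|_\phi\le uM$ except with probability at most $\delta/(2K)$. Inserting the bias and variance bounds into \eqref{eq:decomp} proves the lemma. \qed

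\end{document}
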